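# The exact life span of the method of characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long characteristics produce the viscosity solution of $D_tu+H(D_xu)=0$, $u(\cdot,0)=g$ on $\mathbb R^n$, without assuming that $g$ or $H$ is convex or concave. Suppose $g$ is Lipschitzian, $-\alpha I\le D^2g\le AI$ and $-BI\le D^2H\le\beta I$, with positive constants. Before the time $(\alpha A\beta B)^{-1/2}$, the graph of the solution is a union of characteristics and the solution is given by an explicit duality formula. This time is the geometric mean of the two times at which shocks can appear, and it is optimal for $n\ge2$. For such data, the classical local theory and the formulas of Hopf and Lax are extreme cases of the result.

For smooth Hamiltonians $H(t,x,p)$ with bounded derivatives, and $\alpha,A\ge1$, the value of the solution is given by a characteristic up to a time of order $(\alpha A)^{-1/2}$. We also prove a converse to Hopf's theorem: if characteristics give the solution for a $C^1$ datum at all times and for all smooth Lipschitzian $H(p)$, then this datum is convex or concave.

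Key words: characteristics, Ekeland transform, Hamilton–Jacobi equation, Hopf formula, Lax formula, paraconvex function, viscosity solution

Mathematics Subject Classification: 35F21, 49L25, 49J52, 90C26

## 1 Introduction

Characteristics solve the problem

$$D_tu+H(D_xu)=0\quad\text{on }X\times(0,+\infty),\qquad u(\cdot,0)=g,\qquad X:=\mathbb R^n, \tag{1}$$

in three classical situations. For smooth data they do so until they cross. They do so for all times when $H$ is convex or concave (the Lax formula), and when $g$ is convex or concave (the Hopf formula); see [2], [9], [11]. In the last two cases they may cross, and the solution selects the largest or the smallest of the values they carry.

Penot [13] proposed to bring the local theory and the global convex theory, in particular that of [15], into one framework by means of Ekeland's extension [8] of the Legendre transform. He obtained inclusions between subjets and differential relations for explicit formulas. His assumptions are that an infimal convolution is exact, or that a sum remains a Legendre function. This leaves a basic question: without convexity, for how long do characteristics give the viscosity solution?

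Our aim is to answer this question in terms of the bounds

$$-\alpha I\le D^2g\le AI,\qquad -BI\le D^2H\le\beta I,$$

for a Lipschitzian $g$. Convex kinks can appear at time $1/(AB)$ and concave kinks at time $1/(\alpha\beta)$. The classical theory stops at the smaller of these times. We show in Theorem 4.3 that the method remains exact up to their geometric mean

$$T_*:=\frac1{\sqrt{\alpha A\beta B}}.$$

Theorem 4.4 shows that no larger time is possible when $n\ge2$, even for quadratic Hamiltonians. When $AB=\alpha\beta$ one recovers the local theory. When one of the four constants tends to $0$, the time $T_*$ tends to infinity and one recovers the theorems of Hopf and Lax for this class of data. In between, the solution is explicit during a period in which it may have shocks although neither datum is convex or concave. For instance, if $A=B=1$ and $\alpha=\beta=\varepsilon<1$, shocks can form at time $1$ while $T_*=1/\varepsilon$.

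The closest results we know are those of Bernard [4] and Roos [16]. For semiconcave data and small times, Bernard identifies the lowest value carried by characteristics with an envelope of smooth solutions. He proves that it bounds the viscosity solution from above, and gives an entropy criterion for equality. Roos shows that, for every $H$ with bounded Hessian which is neither convex nor concave, some smooth datum has a solution which leaves the characteristics. Bardi and Faggian [3] bound the solution by max-min and min-max formulas when the data are sums of convex and concave functions. Chen and Mourrat [5] recently found a formula valid for all times when $H(p)=-\langle p_1,p_2\rangle$ and $g(x)=g_1(x_1)+g_2(x_2)$ with $g_1$ convex. Their theorem relies on this structure, and neither contains ours nor follows from it. To our knowledge, the positive result up to $T_*$ and its optimality are new.

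The proof combines two lower bounds for the Jensen gap of $-H$ across a shock. One comes from maximality, as for the Hopf formula. The other comes from the curvature of $H$, as for the Lax formula. The same unknown term occurs in both with opposite signs, and can be eliminated. Combining interpolation inequalities in this way is customary in the worst-case analysis of gradient methods [17].

Section 2 gathers preliminaries, Section 3 introduces the formula and Section 4 contains the main results. Section 5 obtains the order $(\alpha A)^{-1/2}$ for smooth state-dependent Hamiltonians with bounded derivatives; it does not include the all-time results of [15]. Section 6 proves a counterpart of Roos's theorem in which the datum is fixed and the Hamiltonian varies. Among $C^1$ data, only the convex and the concave ones have an infinite life span for every smooth Lipschitzian $H(p)$.

## 2 Preliminaries: fronts and envelopes

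We identify $X$ with its dual, write $f^*$ for the Fenchel conjugate of $f$, and set $K:=-H$. A continuous function $u$ is a viscosity subsolution (resp. supersolution) if $q+H(p)\le0$ (resp. $\ge0$) for each Fréchet supergradient (resp. subgradient) $(p,q)$ of $u$. We use the following standard facts ([1], [7], [10]).

* If $H(p)$ is locally Lipschitzian and $g$ is Lipschitzian, then (1) has a unique Lipschitzian solution on each strip $X\times[0,T]$.
* If $H(t,x,p)$ is Lipschitzian, each continuous $g$ has a unique continuous solution. Comparison holds between continuous sub- and supersolutions, with finite speed of propagation.
* If $H(p)$ is continuous, a continuous subsolution which lies below a continuous supersolution on the bottom and sides of a bounded cylinder does so inside it.

For $g$ of class $C^1$, the *characteristic* with foot $w$ is the solution of

$$\hat x'=D_pH,\qquad \hat p'=-D_xH,\qquad \hat z'=\langle\hat p,D_pH\rangle-H$$

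issued from $(w,Dg(w),g(w))$.

**Definition 2.1** *The front $\mathcal F(x,t)$ is the set of the values $\hat z(t)$ of the characteristics satisfying $\hat x(t)=x$.*

For problem (1) the momentum $p=Dg(w)$ is constant, $\hat x(s)=w-sDK(p)$, and

$$\mathcal F(x,t)=\{g(w)+\langle p,x-w\rangle+tK(p):\ p=Dg(w),\ w=x+tDK(p)\}. \tag{2}$$

The next lemma is a form of the entropy criterion of [4].

**Lemma 2.2** *Suppose that locally $U=\max_{\lambda\in\Lambda}f(\cdot,\lambda)$, where $\Lambda$ is compact and $f$, $D_{(x,t)}f$ are continuous. Suppose each active gradient, that is, each $(p,q)=D_{(x,t)}f(x,t,\lambda)$ with $\lambda$ a maximizer, satisfies $q+H(t,x,p)=0$. If each convex combination $(\bar p,\bar q)$ of active gradients at a point satisfies $\bar q+H(t,x,\bar p)\ge0$, then $U$ is a viscosity solution.*

*Proof.* A supergradient of $U$ is a supergradient of every active function, so it equals an active gradient. By Danskin's theorem [14, Thm 10.31], the subdifferential of $U$ is the convex hull of the active gradients. □

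For $\alpha,A>0$, let $\mathcal S(\alpha,A)$ be the set of $C^1$ functions $f$ such that $\tilde f:=f+\frac\alpha2|\cdot|^2$ is convex and $f-\frac A2|\cdot|^2$ is concave. This is the meaning of the Hessian bounds above. The gradient of $\tilde f$ is then Lipschitzian with rate $A+\alpha$. Hence $\tilde f^*-|\cdot|^2/(2(A+\alpha))$ is convex [14, Prop. 12.60], and by [12, Thm 2.1.5]

$$\tilde f(x')\ge\tilde f(x)+\langle D\tilde f(x),x'-x\rangle+\frac{|D\tilde f(x')-D\tilde f(x)|^2}{2(A+\alpha)}. \tag{3}$$

With $\xi:=x'-x$ and $\eta:=Df(x')-Df(x)$, this reads

$$2(A+\alpha)\big[f(x')-f(x)-\langle Df(x),\xi\rangle\big]\ge|\eta|^2+2\alpha\langle\xi,\eta\rangle-\alpha A|\xi|^2. \tag{4}$$

Exchanging $x$ and $x'$ and adding, we get

$$|\eta|^2\le\alpha A|\xi|^2+(A-\alpha)\langle\xi,\eta\rangle. \tag{5}$$

## 3 The Ekeland transform and a formula for paraconvex data

In Sections 3 and 4 the constants $\alpha,A,\beta,B$ are positive, $g\in\mathcal S(\alpha,A)$ is Lipschitzian and $K\in\mathcal S(\beta,B)$. We set

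$$\tilde g:=g+\tfrac\alpha2|\cdot|^2,\qquad\tilde K:=K+\tfrac\beta2|\cdot|^2.$$

For $0<t<1/(\alpha\beta)$ and $x,y,v\in X$, the quadratic function

$$(w,p)\mapsto\langle y,w\rangle-\tfrac\alpha2|w|^2+t\langle v,p\rangle-\tfrac{t\beta}2|p|^2+\langle p,x-w\rangle$$

is indefinite and nondegenerate. Its unique critical point is determined by

$$y=p+\alpha w,\qquad w=x+t(v-\beta p). \tag{6}$$

Its critical value is an Ekeland transform in the sense of [13, Example 5], and equals

$$E(x,t;y,v):=\frac{\langle y,x+tv\rangle-\frac\alpha2|x+tv|^2-\frac{t\beta}2|y|^2}{1-t\alpha\beta}.$$

Differentiating the critical value gives

$$D_xE=p,\qquad D_yE=w,\qquad D_vE=tp,\qquad D_tE=\langle v,p\rangle-\tfrac\beta2|p|^2.$$

We define

$$U(x,t):=\sup_{y,v\in X}J(x,t;y,v),\qquad J:=E(x,t;y,v)-\tilde g^*(y)-t\tilde K^*(v). \tag{7}$$

This construction is akin to Toland's duality [18] and to the estimates of [3].

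**Example 1.** With $\alpha=0$, maximizing first in $v$ turns (7) into the Hopf formula $U(\cdot,t)=(g^*+tH)^*$.

**Example 2.** With $\beta=0$, maximizing first in $y$ gives the Lax formula $U(x,t)=\sup_v\,(g(x+tv)-tK^*(v))$.

The following proposition is an explicit version of the envelope construction of [4]. We call a characteristic *optimal* at $(x,t)$ if it reaches this point with the value $\max\mathcal F(x,t)$.

**Proposition 3.1** *For $0<t<1/(\alpha\beta)$ the supremum (7) is attained and $U(x,t)=\max\mathcal F(x,t)$. The maximizers correspond through (6) to the optimal characteristics. Locally $U$ is a maximum as in Lemma 2.2, whose active gradients are the pairs $(p,K(p))$ with $p$ the momentum of an optimal characteristic. Moreover $U$ is Lipschitzian and extends continuously by $U(\cdot,0)=g$.*

*Proof.* Since $g$ is Lipschitzian and $K\in\mathcal S(\beta,B)$,

$$\tilde g^*(y)\ge\frac{|y|^2}{2\alpha}-C(1+|y|),\qquad\tilde K^*(v)\ge\frac{|v|^2}{2(B+\beta)}-C(1+|v|).$$

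Thus, for fixed $(x,t)$,

$$J\le-\frac{|y-t\alpha v|^2}{2\alpha(1-t\alpha\beta)}-\frac{t|v|^2}{2(B+\beta)}+C'(1+|y|+|v|).$$

As $J$ is upper semicontinuous in $(y,v)$, it attains its maximum.

At a maximizer one has $w\in\partial\tilde g^*(y)$ and $p\in\partial\tilde K^*(v)$, that is, $y=D\tilde g(w)$ and $v=D\tilde K(p)$. By (6), these two relations are equivalent to $p=Dg(w)$ and $w=x+tDK(p)$. Whenever they hold, the Fenchel equalities give

$$J=g(w)+\langle p,x-w\rangle+tK(p),\qquad D_xJ=p,\qquad D_tJ=K(p).$$

So every element of $\mathcal F(x,t)$ is a value of $J$, and the largest value of $J$ belongs to $\mathcal F(x,t)$.

In (2), $p$ is bounded and $|w-x|\le Ct$. Locally we may therefore restrict (7) to $y=D\tilde g(w')$, $v=D\tilde K(p')$, with $(w',p')$ in a compact set. By the Fenchel equalities, $\tilde g^*(y)$ and $\tilde K^*(v)$ are continuous in $(w',p')$. This gives the form required in Lemma 2.2. The active gradients are bounded, so $U$ is Lipschitzian. Finally, (2) yields $|U(x,t)-g(x)|\le Ct$. □

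## 4 The life span of the method of characteristics

The change $u\mapsto-u$ replaces $g$ by $-g\in\mathcal S(A,\alpha)$ and $K$ by $-K(-\,\cdot)\in\mathcal S(B,\beta)$. It therefore suffices to study the case $\alpha\beta\le AB$, in which $T_*\le1/(\alpha\beta)$.

### 4.1 Crossing characteristics

In this subsection $\alpha\beta\le AB$, and $(x,t)$ is fixed with $0<t<T_*$. The set (2) depends only on $g(x+\cdot)$ and $tK$. We may thus *normalize* to $(x,t)=(0,1)$, replacing $K,\beta,B$ by $tK,t\beta,tB$. Then

$$\kappa:=\alpha A\beta B<1,\qquad\theta:=1-\alpha\beta>0,$$

and the characteristics reaching our point are the pairs $(w,p)$ with $p=Dg(w)$ and $w=DK(p)$.

**Lemma 4.1** *Any two characteristics $(w,p)$, $(w',p')$ reaching $(x,t)$ satisfy $\langle w'-w,p'-p\rangle\ge0$. If the second is optimal, then*

$$K(p')-K(p)-\langle DK(p),p'-p\rangle\ge0. \tag{8}$$

*Proof.* Normalize, and set $W:=|w'-w|^2$, $P:=|p'-p|^2$, $Z:=\langle w'-w,p'-p\rangle$. Applying (5) to $g$ and to $K$ gives

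$$P\le\alpha AW+(A-\alpha)Z,\qquad W\le\beta BP+(B-\beta)Z. \tag{9}$$

Multiply these inequalities by $\sqrt{\beta B}$ and $\sqrt{\alpha A}$ respectively, and add:

$$(1-\sqrt\kappa)\big(\sqrt{\alpha A}\,W+\sqrt{\beta B}\,P\big)\le\big(\sqrt{AB}-\sqrt{\alpha\beta}\big)\big(\sqrt{A\beta}+\sqrt{\alpha B}\big)Z.$$

If $Z$ were negative, this would force $W=P=0$, which is absurd.

Let $\delta_K$ be the left side of (8), and let $\delta_g:=g(w)-g(w')-\langle p',w-w'\rangle$. By (2), $\delta_K-\delta_g$ is the value carried by $(w',p')$ minus the value carried by $(w,p)$. So $\delta_K\ge\delta_g$ when $(w',p')$ is optimal. If $\delta_K<0$, both numbers are negative. Then (4) and $Z\ge0$ give $P<\alpha AW$ and $W<\beta BP$, contradicting $\kappa<1$. □

The next lemma is the key step.

**Lemma 4.2** *Let $(w_i,p_i)$ be finitely many optimal characteristics at $(x,t)$, and let $m_i\ge0$ with $\sum m_i=1$. Then*

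$$\sigma:=\sum m_iK(p_i)-K\Big(\sum m_ip_i\Big)\ge0.$$

*Proof.* Normalize, and omit $(x,t)=(0,1)$ from the notation. A bar denotes the mean for the weights $m_i$. Set

$$W:=\sum m_i|w_i-\bar w|^2,\qquad P:=\sum m_i|p_i-\bar p|^2,\qquad Z:=\sum m_i\langle w_i-\bar w,p_i-\bar p\rangle.$$

One has $W=\frac12\sum_{i,j}m_im_j|w_i-w_j|^2$, and likewise for $P$ and $Z$. Hence $Z\ge0$ by Lemma 4.1, and (9) holds for these quantities too.

By Proposition 3.1, the points $y_i:=p_i+\alpha w_i$, $v_i:=w_i+\beta p_i$ maximize $J$, and $v_i=D\tilde K(p_i)$. Put

$$d:=D\tilde K(\bar p)-\bar v.$$

*First bound.* We expand the inequality

$$\sum m_iJ(y_i,v_i)\ge J(\bar y,\bar v+d). \tag{10}$$

Here $E$ is a quadratic form, equal to $\langle w,p\rangle+\frac\alpha2|w|^2+\frac\beta2|p|^2$ in the variables (6). Therefore

$$\sum m_iE(y_i,v_i)=E(\bar y,\bar v)+Z+\tfrac\alpha2W+\tfrac\beta2P,$$

$$E(\bar y,\bar v+d)=E(\bar y,\bar v)+\langle\bar p,d\rangle-\frac\alpha{2\theta}|d|^2.$$

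The strong convexity of $\tilde g^*$ yields

$$\sum m_i\tilde g^*(y_i)-\tilde g^*(\bar y)\ge\frac{P+2\alpha Z+\alpha^2W}{2(A+\alpha)}.$$

Since $\sum m_i\tilde K(p_i)-\tilde K(\bar p)=\sigma+\frac\beta2P$, the Fenchel equalities at $p_i$ and $\bar p$ give

$$\sum m_i\tilde K^*(v_i)-\tilde K^*(\bar v+d)=Z+\tfrac\beta2P-\langle\bar p,d\rangle-\sigma.$$

Inserting these four relations in (10), we obtain

$$2(A+\alpha)\sigma\ge P+2\alpha Z-\alpha AW-\frac{\alpha(A+\alpha)}\theta|d|^2. \tag{11}$$

*Second bound.* Apply (3) to $\tilde K$, from $\bar p$ to $p_i$, and take the mean:

$$\sigma+\tfrac\beta2P\ge\frac{\sum m_i|v_i-\bar v-d|^2}{2(B+\beta)}=\frac{W+2\beta Z+\beta^2P+|d|^2}{2(B+\beta)}.$$

In other words,

$$2(B+\beta)\sigma\ge W+2\beta Z-\beta BP+|d|^2. \tag{12}$$

*Elimination of $d$.* Multiply (11) by $\theta$ and (12) by $\alpha(A+\alpha)$, and add:

$$2(A+\alpha)(1+\alpha B)\sigma\ge\alpha(1+\beta A)(\alpha W+2Z)+\big[\theta-\alpha(A+\alpha)\beta B\big]P.$$

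The bracket equals $\big[(1-\kappa)(A+\alpha)-\alpha(1+\beta A)\big]/A$. So the right side is

$$\frac{\alpha(1+\beta A)}A\,(\alpha AW+2AZ-P)+\frac{(1-\kappa)(A+\alpha)}A\,P.$$

By (9), $\alpha AW+2AZ-P\ge(A+\alpha)Z$. Consequently

$$2A(1+\alpha B)\,\sigma\ge\alpha(1+\beta A)Z+(1-\kappa)P\ge0.\qquad\square$$

### 4.2 The main theorem

**Theorem 4.3** *Let $\alpha,A,\beta,B>0$, let $g\in\mathcal S(\alpha,A)$ be Lipschitzian and let $-H\in\mathcal S(\beta,B)$. Let $u$ be the viscosity solution of (1) and $T_*:=(\alpha A\beta B)^{-1/2}$.*

*(a) If $\alpha\beta\le AB$, then $u(x,t)=U(x,t)=\max\mathcal F(x,t)$ for all $x\in X$ and $0<t<T_*$, where $U$ is given by (7).*

*(b) If $\alpha\beta\ge AB$, then $u(x,t)=\min\mathcal F(x,t)$ on the same set, and $-u$ is given by (7) for the data $-g$, $-K(-\,\cdot)$ and their constants.*

*(c) For every $x\in X$ and $0<t\le T_*$, there is a characteristic with $\hat x(t)=x$ and $u(\hat x(s),s)=\hat z(s)$ for all $s\in[0,t]$.*

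*Proof.* Suppose $\alpha\beta\le AB$. A convex combination $(\bar p,\bar q)$ of active gradients of $U$ satisfies $\bar q+H(\bar p)=\sigma\ge0$, by Proposition 3.1 and Lemma 4.2. By Lemma 2.2, $U$ is a Lipschitzian viscosity solution for $t<T_*$, with initial value $g$. Uniqueness gives (a), and (b) follows by symmetry.

For (c) we may again suppose $\alpha\beta\le AB$. Let $t<T_*$, and take an optimal characteristic at $(x,t)$, with momentum $p$. The function $\phi(s):=u(\hat x(s),s)-\hat z(s)$ is Lipschitzian and vanishes at $0$ and $t$. Let $s\in(0,t)$ be a point of differentiability of $\phi$, and let $p'$ be the momentum of an optimal characteristic at $(\hat x(s),s)$. Since $(p',K(p'))$ is a subgradient of $u$ there, (8) gives

$$\phi'(s)\ge K(p')-K(p)-\langle DK(p),p'-p\rangle\ge0.$$

Thus $\phi=0$ on $[0,t]$. The case $t=T_*$ follows by passing to the limit, as the feet remain bounded. □

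### 4.3 Optimality

**Theorem 4.4** *Let $n\ge2$ and $\alpha,A,\beta,B>0$. Let $H$ be any quadratic form whose Hessian has extreme eigenvalues $-B$ and $\beta$. For every $T>T_*$ there are a Lipschitzian $g\in\mathcal S(\alpha,A)$ and a time $t<T$ such that $u(0,t)\notin\mathcal F(0,t)$.*

*Proof.* We take $g$ depending only on the coordinates along two corresponding eigenvectors. So we may assume $n=2$ and $K(p)=\frac12\langle Np,p\rangle$, with $N=\operatorname{diag}(N_1,N_2):=\operatorname{diag}(B,-\beta)$. By symmetry, and after decreasing $\alpha$ slightly, we may also assume $\alpha\beta<AB$. Then $T_*<T':=\min(T,1/(\alpha\beta))$.

For $t<T'$, the function

$$S(x,t,y):=\sum_{j=1}^2\frac{y_jx_j-\frac\alpha2x_j^2+\frac t2N_jy_j^2}{1+t\alpha N_j}$$

is a classical solution with initial value $\langle y,x\rangle-\frac\alpha2|x|^2$. For a unit vector $e$ and $|r|\le1$, put

$$S_r(x,t):=S(x,t,re)-\frac{r^2}{2(A+\alpha)}.$$

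Then $S_r(0,t)=r^2c(t)/2$, where

$$c(t):=\frac{tBe_1^2}{1+t\alpha B}-\frac{t\beta e_2^2}{1-t\alpha\beta}-\frac1{A+\alpha}$$

is strictly concave on $(0,T')$. Fix $t_1\in(T_*,T')$ and choose $e$ with

$$e_1^2=\frac{\beta(1+t_1\alpha B)^2}\Sigma,\qquad e_2^2=\frac{B(1-t_1\alpha\beta)^2}\Sigma,\qquad\Sigma:=(B+\beta)(1+t_1^2\alpha^2\beta B).$$

Substitution gives $|e|=1$, $c'(t_1)=0$ and

$$c(t_1)=\frac{t_1^2\alpha A\beta B-1}{(A+\alpha)(1+t_1^2\alpha^2\beta B)}>0.$$

Hence there is $t_2\in(t_1,T')$ with $c(t_2)>0>c'(t_2)$.

Let $e^\perp$ be a unit vector orthogonal to $e$. For $R\ge1/(A+\alpha)$, set

$$\phi(s):=\max_{|r|\le1}\Big(rs-\frac{r^2}{2(A+\alpha)}\Big),\qquad\psi(s):=\max_{|r|\le R}\Big(rs-\frac{r^2}2\Big),$$

$$g(x):=\phi(\langle e,x\rangle)-\alpha\psi(\langle e,x\rangle)-\alpha\psi(\langle e^\perp,x\rangle).$$

This $g$ is Lipschitzian. Its Hessian is diagonal in the basis $(e,e^\perp)$ with entries in $\{A,-\alpha,0\}$, so $g\in\mathcal S(\alpha,A)$. Since $\psi(s)\le s^2/2$, we have $g\ge S_r(\cdot,0)$. As $S_r$ tends to $-\infty$ quadratically in $x$, comparison on large cylinders gives $u\ge S_r$ for $t<T'$.

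Let $w$ be the foot of a characteristic reaching $(0,t_2)$, and let $r:=\phi'(\langle e,w\rangle)\in[-1,1]$. Then $Dg(w)=re-Mw$ for some symmetric $M$ with $0\le M\le\alpha I$, so that

$$(I+t_2NM)w=t_2rNe.$$

The eigenvalues of $NM$ are those of $M^{1/2}NM^{1/2}$, hence are at least $-\alpha\beta$. The matrices $I+t_2NM$ therefore form a compact set of invertible matrices, and $|w|\le C$ with $C$ independent of $R$. Take $R>C$. Then $g$ and $S_r(\cdot,0)$ have the same value and gradient at $w$, so the characteristic carries the value $S_r(0,t_2)$. Thus every element of $\mathcal F(0,t_2)$ is at most $c(t_2)/2$.

On the other hand,

$$u(x,t)\ge\tfrac12(S_1+S_{-1})(x,t)=S(x,t,0)+c(t)/2.$$

If equality held at $(0,t_2)$, the supersolution inequality would give $c'(t_2)/2\ge K(0)=0$, which is false. Hence $u(0,t_2)>c(t_2)/2$. □

**Remark.** In this example a shock forms and then starts to close, which the entropy condition forbids. The construction uses two dimensions. We do not claim that $T_*$ is optimal for $n=1$.

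## 5 State-dependent Hamiltonians and characteristics

The geometric mean also appears for general Hamiltonians, up to a constant.

**Theorem 5.1** *Let $H(t,x,p)$ be of class $C^\infty$ on $[0,1]\times X\times X$, each of its derivatives of positive order being bounded. There is $c\in(0,1)$, depending only on $H$, with the following property. If $1\le\alpha\le A$ and $g\in\mathcal S(\alpha,A)$, the viscosity solution of $D_tu+H(t,x,D_xu)=0$, $u(\cdot,0)=g$ satisfies*

$$u(x,t)=\max\mathcal F(x,t)\qquad\text{for }x\in X,\quad0<t\le c/\sqrt{\alpha A}.$$

*If $1\le A\le\alpha$, the same holds with the minimum.*

*Proof.* By symmetry let $\alpha\le A$. Take $\alpha u(x/\alpha,t/\alpha)+\frac12|x|^2$ as the new unknown. The new Hamiltonian is $H(t/\alpha,x/\alpha,p-x)$. We still call it $H$; its derivatives of positive order have bounds independent of $\alpha\ge1$. The new datum $f$ is convex, and its gradient is Lipschitzian with rate $L:=2A/\alpha$. It suffices to prove the assertion for the new problem when $t\le c'L^{-1/2}$.

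The flow $(\hat x,\hat p)(t,w,y)$ issued from $(w,y)$ has bounded derivatives of all positive orders, and $\|D_w\hat x-I\|\le Ct$. So there is $t_0>0$, depending only on the bounds on $H$, such that for $t\le t_0$ the map $w\mapsto\hat x$ has an inverse $\omega(x,t,y)$ with bounded derivatives of positive order. The classical solution $S(x,t,y)$ with datum $\langle y,x\rangle$ then exists, and

$$D_xS=\hat p(t,\omega,y),\qquad D_tS=-H(t,x,D_xS),\qquad D_yS=\omega.$$

The last relation holds because $D_yS$ is constant along characteristics. In particular $D_xS$ and $D_tS$ have bounded derivatives of positive order. Since $D_xS=y$ at $t=0$, and $S-tD_tS=\langle y,x\rangle-\int_0^tsD_t^2S\,ds$, we get

$$\|D_y^2D_xS\|\le Ct,\qquad\|D_y^2(S-tD_tS)\|\le Ct^2. \tag{13}$$

Let

$$V(x,t):=\sup_y\,\big(S(x,t,y)-f^*(y)\big). \tag{14}$$

In $y$, the function $S$ grows at most linearly and $f^*$ at least quadratically. So maximizers exist and are locally bounded. A maximizer satisfies $\omega\in\partial f^*(y)$, that is, $y=Df(\omega)$. Conversely, a characteristic with foot $w$ carries the value $S-f^*$ at $y=Df(w)$. Hence $V=\max\mathcal F$. Parametrizing $y=Df(w)$ puts $V$ in the form of Lemma 2.2.

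Let $y_i$ be maximizers at $(x,t)$, with weights $m_i$ and mean $\bar y$. Put $Y:=\sum m_i|y_i-\bar y|^2$, and $\Delta F:=\sum m_iF(y_i)-F(\bar y)$ for any function $F$ of $y$. Maximality and strong convexity give $\Delta S\ge\Delta f^*\ge Y/(2L)$. The mean $(\bar p,\bar q)$ of the active gradients satisfies, by (13),

$$\begin{aligned}\bar q+H(t,x,\bar p)&=\Delta(D_tS)+H(t,x,\bar p)-H(t,x,D_xS(x,t,\bar y))\\&\ge t^{-1}\big[\Delta S-\Delta(S-tD_tS)\big]-C|\Delta(D_xS)|\\&\ge\Big(\frac1{2Lt}-C't\Big)Y.\end{aligned}$$

This is nonnegative for $t\le(2C'L)^{-1/2}$. Lemma 2.2 and uniqueness conclude the proof. □

**Remark.** When $g$ is convex, with $A\ge1$, the change of unknown is not needed. Then (14), with $f=g$, is the generalized Hopf formula proposed in [6]. The proof shows that it is exact for $t\le c/\sqrt A$, whereas classical solutions are only guaranteed for times of order $1/A$.

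**Remark.** For $n\ge2$ the order $(\alpha A)^{-1/2}$ cannot be improved in general. Take $H(p)$ equal to an indefinite quadratic form near $0$, and replace the datum of Theorem 4.4 by $\varepsilon^2g(\cdot/\varepsilon)$. This keeps the Hessian bounds and confines the gradients to the region where $H$ is quadratic.

## 6 The Hopf formula and convexity

One may hope, as Section 7 of [13] suggests, that some Legendre functions other than the convex and concave ones admit a Hopf formula for all Hamiltonians. We show that no $C^1$ datum does, whatever rule is used to select a characteristic.

**Definition 6.1** *A function $g$ of class $C^1$ is universal if, for every Lipschitzian $H(p)$ of class $C^\infty$, the viscosity solution of (1) satisfies $u(x,t)\in\mathcal F(x,t)$ for all $x$ and all $t>0$.*

**Theorem 6.2** *A function of class $C^1$ on $\mathbb R^n$ is universal if and only if it is convex or concave.*

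As in [16], where the roles of $g$ and $H$ are reversed, we reduce to a one-dimensional case and a saddle. We start with three observations about a universal $g$.

First, the property extends to every Lipschitzian $K$, provided the last condition in (2) is read as $w-x\in t\,\partial K(p)$, with the Clarke subdifferential. Indeed, mollify $K$. The solutions converge and the feet stay bounded. The limits of the gradients of the mollified functions belong to $\partial K(p)$.

Second, universality is preserved by invertible affine changes of variable, by adding affine functions, and by multiplication by nonzero constants.

Third, the restriction of $g$ to an affine subspace is universal. To see this, take $H$ depending only on the projection of $p$ on the direction of the subspace. Both the equation and the front then split along the parallel subspaces.

**Lemma 6.3** *A universal function on $\mathbb R$ is convex or concave.*

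*Proof.* Suppose $g'$ is not monotone. Changing the sign of $g$ if needed, there is an interval $[a,b]$ on which $M:=\max g'$ exceeds $g'(a)$ and $g'(b)$.

*Normalization.* The slopes $(g(x)-g(a))/(x-a)$, for $x\in(a,b]$, have supremum less than $M$. After subtracting a linear function with slope slightly less than $M$, we have $g<g(a)$ on $(a,b]$, $g'(b)<0$, and $g'>0$ somewhere.

Let $(x_0,x_2)$ maximize $g(x_2)-g(x_0)$ over $a\le x_0\le x_2\le b$. Then $a<x_0<x_2<b$, $g'(x_2)=0$, and $g\ge g(x_0)$ on $[a,x_2]$. For small $k>0$, the largest maximizer $x_1$ of $g(x)-kx$ on $[x_0,x_2]$ is interior. Subtract $g(x_0)$, divide by $k$, and translate the variable so that the tangent at $x_1$ is the line $z=x$. Finally move $x_2$ close to $x_1$. We obtain:

* $g\ge0$ on $[a,x_2]$, $g(x_0)=0$ and $g(a)>g(x_1)=x_1>0$;
* $g(x)\le x$ on $[x_0,x_1]$ and $g(x)<x$ on $(x_1,x_2]$;
* $g'(x_1)=1$ and $g'\ge3/4$ on $[x_1,x_2]$.

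*The Hamiltonian.* By Sard's theorem for $g(x)/x$, there is $\lambda\in(0,1/2)$ such that the line $z=\lambda x$ is nowhere tangent to the graph of $g$. Let $K$ be the continuous function equal to $1$ for $p\le0$, to $1-p$ on $[0,\lambda]$, to $0$ for $p\ge3/4$, and affine on $[\lambda,3/4]$. It is convex on $[\lambda,+\infty)$, and $K(p)\le1-p$ on $[0,1]$.

Since $0\le K\le1$, we have $g\le u\le g+t$. The functions $t$ and $\ell(x,t):=\lambda x+(1-\lambda)t$ are solutions. Fix $x_3\in(x_1,x_2)$. Choose $\tau>x_1$ so close to $x_1$ that $\tau<\min(g(a),g(x_3))$ and $\ell(x_2,\tau)\le g(x_2)$.

*Lower bound.* Comparison on $[a,x_2]\times[0,\tau]$ gives $u\ge t$. On the rectangle $[x_1,x_2]\times[x_1,\tau]$, we have $\ell\le t$ on the left side, and $\ell\le g$ on the bottom and the right side. So $u\ge\ell$ on this rectangle.

*Upper bound.* Let $G(x):=x$ on $[x_0,x_1]$ and $G(x):=g(x)+C(x-x_3)_+^2$ on $[x_1,x_2]$, with $C$ so large that $G(x_2)\ge g(x_2)+\tau$. Since $G'\ge3/4$, the function $G$ is a stationary classical solution.

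We apply Lemma 2.2 to $\bar u:=\max(t,\ell,G)$ on $(x_0,x_2)\times(0,\tau)$. If only $t$ and $\ell$ are active, the required inequality holds because $K$ is affine on $[0,\lambda]$. If only $\ell$ and $G$ are active, it holds by convexity. If $t$ and $G$ are both active, then $x\le t=G(x)<g(x_3)$, which forces $x\le x_1$. In that case the active gradients lie on the segment $q=1-p$, $0\le p\le1$, where $q\ge K(p)$. Thus $\bar u$ is a solution. It dominates $u$ on the bottom and sides, so $u\le\bar u$.

*Conclusion.* If $x_1<x<\tau$ and $t<x$ is close to $x$, then $\ell>\max(t,G)$. Hence $u=\ell$ on $I\times\{t\}$ for some $t$ and some open interval $I$. Suppose $x\in I$ and $\ell(x,t)\in\mathcal F(x,t)$, with foot $w$ and momentum $p=g'(w)$.

The case $p=\lambda$ would give $g(w)=\lambda w$, which the choice of $\lambda$ excludes. If $p\in\{0,3/4\}$, then $(\lambda-p)x$ is, up to a fixed constant, a critical value of $w\mapsto g(w)-pw$. By Sard's theorem such $x$ form a null set. Otherwise $p$ is interior to one of the four intervals on which $K(p)=sp+k$. Then $x$ is a zero of $x\mapsto g(x+ts)+tk-\ell(x,t)$, at which the derivative $p-\lambda$ is nonzero. There are countably many such zeros.

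So $u(x,t)\notin\mathcal F(x,t)$ for almost every $x\in I$, and $g$ is not universal. □

**Lemma 6.4** *Let $g$ be continuous on $X$ and convex or concave on each line. If $g$ is neither convex nor concave, its restriction to some plane is a quadratic polynomial with indefinite Hessian.*

*Proof.* Call a line flat if $g$ is affine on it. Call it positive (resp. negative) if $g$ is convex (resp. concave) but not affine on it. The positive lines and the negative lines form two disjoint nonempty open sets.

If three flat lines form a triangle, then $g$ is affine on their plane. Indeed, after subtracting an affine function, $g$ vanishes on the three lines. Any other point of the plane lies in the convex hull of three distinct collinear points of these lines. A convex or concave function of one variable with three zeros vanishes between them.

Next, some plane contains lines of both signs. Otherwise, take a positive line $\ell_+$, a negative line $\ell_-$ and a point $b\in\ell_-$. Let $\Pi$ be the plane through $\ell_+$ and $b$. For $b'\in\Pi$ near $b$, the parallel to $\ell_-$ through $b'$ is negative. Each line of $\Pi$ through $b'$ is coplanar with it and with $\ell_+$, hence is flat. So $\Pi$ contains a flat triangle, which is impossible since $\ell_+\subset\Pi$.

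We now work in a plane containing lines of both signs, which we may suppose meet at a point $o$. Through each point near $o$ pass a positive and a negative line. Rotating one into the other in both senses, we find two distinct flat lines through that point. A family of lines without a triangle is either concurrent or has at most two directions. So the flat lines have exactly two directions, which we take as coordinate axes at $o$.

Up to an affine function, we thus have $g=\mu x_1x_2$ on a cross $\{|x_1|<r\}\cup\{|x_2|<r\}$. If $\mu=0$, the argument with three zeros shows that $g$ is affine, a contradiction. So $\mu\ne0$. Each line with direction $\xi$ not parallel to an axis meets the cross, and therefore has the sign of $\mu\xi_1\xi_2$. The lines parallel to the axes are limits of lines of both signs, so they are flat. Hence $g=\mu x_1x_2$ on the whole plane. □

**Lemma 6.5** *The classical Legendre function $g(x)=\frac12(x_1^2-x_2^2)$ is not universal.*

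*Proof.* For small $\delta>0$, let $K(p):=\max(|p_1|,1-|p|/\delta)$. The function

$$u_0(x,t):=\tfrac12(|x_1|+t)^2-\tfrac12x_2^2$$

is the viscosity solution of $D_tu=|D_{x_1}u|$ with datum $g$, so it is a subsolution for $K$. The function $u_0+\frac12(x_2-\delta)^2$ is a solution for $K$, because its $x_2$-derivative is $-\delta$. Hence

$$u_0\le u\le u_0+\tfrac12(x_2-\delta)^2.$$

Let $|x|\le\delta$ and $|t-\frac12|\le\delta$, so that $u(x,t)=\frac18+O(\delta)$. The elements of $\mathcal F(x,t)$ are the numbers

$$\Phi(p):=\langle p,x\rangle-\tfrac12p_1^2+\tfrac12p_2^2+tK(p)\qquad\text{with}\quad(p_1,-p_2)-x\in t\,\partial K(p).$$

We distinguish three cases.

* If $1-|p|/\delta>|p_1|$, then $p=0$, since otherwise $|DK(p)|=1/\delta$ is too large. So $\Phi(p)=t$.
* If $1-|p|/\delta=|p_1|$, then $|p|\le\delta$ and $\Phi(p)=O(\delta)$.
* If $1-|p|/\delta<|p_1|$, then $p_2=-x_2$ and $\Phi(p)\le u_0(x,t)$.

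For small $\delta$, only the last case can give the value $u(x,t)$. If $g$ were universal, we would therefore have $u=u_0$ near $(0,\frac12)$. But $(p,q)=(0,\frac12)$ is a subgradient of $u_0$ at that point, and $q<K(0)=1$. This contradicts the supersolution inequality. □

*Proof of Theorem 6.2.* If $g$ is convex, the solution is $(g^*+tH)^*$ by Hopf's theorem ([2], [4, Section 6], [11]). As $g^*$ is superlinear, the supremum is attained at some $p$, and $w:=x-tDH(p)$ belongs to $\partial g^*(p)$. So $p=Dg(w)$ and $u(x,t)\in\mathcal F(x,t)$. The concave case is symmetric.

Conversely, a universal $g$ is convex or concave on each line, by Lemma 6.3. By Lemma 6.5, none of its restrictions to planes is a quadratic polynomial with indefinite Hessian. Lemma 6.4 then shows that $g$ is convex or concave. □
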